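# A Short Proof of a Corrected Regret Guarantee for Online Black-Box Prompt Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Online Zeroth-order Prompt Tuning (AOZPT) updates a soft prompt from two noisy loss values per round. Its main guarantee, Theorem 4.9 of Fang et al. (2026), bounds the local regret by three terms and concludes that the regret can be made sublinear. We show that this theorem is false as stated, so it has no proof at full strength. A single noiseless loss in one dimension refutes both the inequality and the rate. We then give a short, self-contained proof of a corrected three-term bound for the same algorithm under the same assumptions. The proof uses a telescoping sum, a bias–variance estimate and the expansion of a square. Examples show that none of the three corrected terms can be removed. With centered noise, bounded variation and suitable parameters, the bound recovers the advertised $O(T^{3/4})$ regret, and a longer window gives $O(T^{2/3})$.

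## 1 Introduction

When a generative model is available only through queries, its prompts must be tuned from loss values alone. These values are noisy, and in an online setting the loss also changes between rounds. Fang et al. (2026) proposed AOZPT for this problem. It averages two-point gradient estimates over a sliding window and rescales each coordinate in the manner of Adam.

Their regret analysis combines two estimates for the gradient estimator with a lemma comparing the two moving averages. The resulting statement cannot be proved by any argument. For the loss $\sin z$ and smoothing radius $\pi$, every two-point estimate vanishes. The algorithm never moves, and its regret is linear. Section 5 shows that the stated inequality also fails for two other reasons, both of which persist with no noise and a vanishing smoothing radius.

We therefore correct the statement before simplifying the proof. We treat each gradient in the window as a delayed gradient and telescope separately for each delay. This gives an inequality valid for every sequence of points. The update rule then enters through one scalar identity.

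The contributions are as follows:

- We disprove Theorem 4.9 of Fang et al. (2026), with one example for each of its three terms.
- We prove a corrected bound for all parameter values, without the condition $\alpha\le\sqrt\beta$ and without importing any lemma.
- We recover the advertised rate for centered noise, and show that bounded noise alone can force linear regret for every tuning with $w\le T$.

## 2 Related Works

### 2.1 Adaptive and Zeroth-Order Methods

The closest proof is the short analysis of Adam-type methods by Guo et al. (2021). They use only two-sided bounds on the adaptive denominator and expand the product of gradient and momentum into squares. Our inequality (8) is their device. Their analysis concerns a fixed objective, an unbiased oracle and an untruncated average, whose tracking error they control by a variance recursion. Lemma 4.7 below takes the place of that recursion.

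Bounding the error of an old gradient by the lengths of the intervening steps is classical in asynchronous optimization (Bertsekas & Tsitsiklis, 1989). Défossez et al. (2022) use this idea for momentum. Bias and variance estimates like those in Lemma 4.8 are standard (Berahas et al., 2022). That biased gradients leave an error floor is also known (Ajalloeian & Stich, 2020).

### 2.2 Online Nonconvex Learning

Hazan et al. (2017) introduced local regret and bounded it by telescoping window losses. Aydore et al. (2019) defined the version used here, in which each past gradient is evaluated at its own iterate. Nazari & Khorram (2021) study that version for adaptive methods that draw fresh unbiased gradients for the whole window in each round. Roy et al. (2019) treat gradient-size regret with bandit feedback, and Sahu et al. (2026) analyze Adam under drift. We know of no other proof, or earlier correction, of the AOZPT theorem.

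## 3 Method

We recall AOZPT. The losses $f^1,\dots,f^T:\mathbb R^d\to\mathbb R$ are fixed in advance, and $z^t\in\mathbb R^d$ is the soft prompt in round $t$. The parameters are $\eta,\mu,\epsilon>0$, weights $\alpha,\beta\in(0,1)$ and a window length $w\ge1$. Put

$$
W=\sum_{i=0}^{w-1}\alpha^i,\qquad M=\sum_{i=0}^{w-1}\beta^i,\qquad p_i=\frac{\alpha^i}{W}.
$$

In round $t$, the algorithm draws $u^t$ uniformly from the unit sphere, independently of the past. It observes $f^t(z^t\pm\mu u^t)+\delta^t_\pm$, where $\delta^t_\pm$ is noise, and forms

$$
g_t=\frac{f^t(z^t+\mu u^t)+\delta^t_+-f^t(z^t-\mu u^t)-\delta^t_-}{2\mu}\,u^t. \tag{1}
$$

With operations taken coordinatewise, the update is

$$
\mathbf m_t=\sum_{i=0}^{w-1}p_i\,g_{t-i},\qquad
\mathbf v_t=\frac1M\sum_{i=0}^{w-1}\beta^i g_{t-i}^2,\qquad
z^{t+1}=z^t-\eta\frac{\mathbf m_t}{\sqrt{\mathbf v_t+\epsilon}}. \tag{2}
$$

Gradients and estimates with index $t\le0$ are zero.

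Update (2) is equation (5) of Fang et al. Their pseudocode has the denominator $\sqrt{\mathbf v_t}+\epsilon$ instead. For that version, Theorem 4.9 below holds with the same proof after replacing $\sqrt\epsilon$ by $\epsilon$ and $\Gamma$ by $G_\infty+\epsilon$. The disproof in Proposition 5.1 applies to both versions.

## 4 Analysis

### 4.1 Definitions

**Definition 4.1. Local regret.** With $\|\cdot\|$ the Euclidean norm, let

$$
h_t=\nabla f^t(z^t),\qquad a_t=\sum_{i=0}^{w-1}p_i\,h_{t-i},\qquad \mathfrak R(T)=\sum_{t=1}^T\|a_t\|^2 .
$$

**Definition 4.2. Temporal variability.** Let $V^T=\sum_{t=2}^T\sup_z|f^t(z)-f^{t-1}(z)|$.

### 4.2 Assumptions

These are the assumptions of Fang et al. They hold for every round and at every point of $\mathbb R^d$.

**Assumption 4.3. Smoothness.** $\nabla f^t$ is $L$-Lipschitz, with $L>0$.

**Assumption 4.4. Bounded losses.** $|f^t|\le H$.

**Assumption 4.5. Bounded noise.** $|\delta^t_\pm|\le\Delta$.

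**Assumption 4.6. Bounded gradients.** $\|\nabla f^t\|\le G$ and $\|g_t\|_\infty\le G_\infty$.

Let $\bar\Delta$ bound the absolute value of the conditional mean of $\delta^t_\pm$, given the earlier rounds and $u^t$. This adds no assumption, since $\bar\Delta=\Delta$ is always allowed. The noise is *centered* if one can take $\bar\Delta=0$, as when each query carries fresh mean-zero noise. Define

$$
\Gamma=\sqrt{G_\infty^2+\epsilon},\qquad
b=\sqrt d\Big(\frac{L\mu}2+\frac{\bar\Delta}\mu\Big),\qquad
\sigma^2=2dG^2+2d^2\Big(\frac{L\mu}2+\frac\Delta\mu\Big)^2 .
$$

### 4.3 Lemmas

The first lemma is deterministic and does not involve the algorithm. The second contains all the probability that the theorem needs.

**Lemma 4.7. Descent with delayed gradients.** *For any points $z^1,\dots,z^{T+1}$, put $s_t=z^{t+1}-z^t$ and $S=\sum_{t=1}^T\|s_t\|^2$. Then*

$$
-\sum_{t=1}^T\langle a_t,s_t\rangle\le 2H+V^T+LWS .
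$$

**Lemma 4.8. Error of the window average.** *For every $t\le T$, the iterates of AOZPT satisfy*

$$
\mathbb E\|d\,\mathbf m_t-a_t\|^2\le\Big(b+\frac{\sigma}{\sqrt W}\Big)^2 .
$$

### 4.4 The Regret Analysis

Theorem 4.9 of Fang et al. asserts that, if $\gamma=\alpha/\sqrt\beta\le1$, then

$$
\mathfrak R(T)\le\mathcal E_1+\mathcal E_2+\mathcal E_3, \tag{3}
$$

where

$$
\mathcal E_1=\frac{(4H+2V^T)G_\infty}{\eta},\qquad
\mathcal E_2=\frac{TG_\infty}{W\sqrt\epsilon}\Big(\frac{2d\Delta^2}{\mu^2}+\frac{L^2\mu^2(d+3)^3}2\Big),
$$

$$
\mathcal E_3=\frac{LT\eta\sqrt{Md}\,G_\infty}{2W(1-\gamma)\sqrt\epsilon}\Big(\frac{L\mu(d+3)^{3/2}}2+dG+\frac{\sqrt d\,\Delta}\mu\Big).
$$

It further asserts that

$$
\mathfrak R(T)=O\Big(\frac TW+\frac{T\sqrt M}W\Big). \tag{4}
$$

Both assertions are false, with or without an expectation on the left (Section 5). We prove the following replacement.

**Theorem 4.9 (corrected).** *Let Assumptions 4.3–4.6 hold, and put $\eta_*=d\sqrt\epsilon/(2LW)$. For all parameter values, AOZPT satisfies*

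$$
\mathbb E\,\mathfrak R(T)\le\mathcal B_1+\mathcal B_2+\mathcal B_3, \tag{5}
$$

*where*

$$
\mathcal B_1=\frac{(4H+2V^T)\,d\,\Gamma}{\eta},\qquad
\mathcal B_2=\frac{T\Gamma}{\sqrt\epsilon}\Big(b+\frac\sigma{\sqrt W}\Big)^2,\qquad
\mathcal B_3=\begin{cases}0,&\eta\le\eta_*,\\ TG^2\eta/\eta_*,&\eta>\eta_*.\end{cases}
$$

*Remark 4.10.* The term $\mathcal B_1$ is $\mathcal E_1$ with $G_\infty$ replaced by $d\,\Gamma$. In $\mathcal B_2$, the window reduces the variance but leaves the bias $b$ unchanged. The term $\mathcal B_3$ records that the bound is informative only for $\eta\le\eta_*$. Proposition 5.3 shows that this threshold cannot in general be raised to $14\eta_*$.

**Corollary 4.11. Sublinear regret.** *Suppose also that the noise is centered. Choose $\mu=W^{-1/4}$, $\epsilon=(G+\Delta/\mu)^2$ and $\eta=\eta_*$. Then, with constants depending only on $d,L,H,G,\Delta$,*

$$
\mathbb E\,\mathfrak R(T)=O\Big(W(1+V^T)+\frac T{\sqrt W}\Big). \tag{6}
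$$

*In particular:*

1. *If $\gamma\le1$ and $W^{3/2}(1+V^T)=O(T)$, the rate (4) holds in expectation.*
2. *If $w=\lceil\sqrt T\rceil$ and $\alpha\ge1-1/w$, the expected regret is $O(T^{3/4}+\sqrt T\,V^T)$.*
3. *If $w=\lceil(T/(1+V^T))^{2/3}\rceil$ and $\alpha\ge1-1/w$, it is $O(T^{2/3}(1+V^T)^{1/3})$. This is sublinear whenever $V^T=o(T)$.*

*If $\epsilon$ is instead held fixed, (6) holds with an extra factor $W^{1/4}$ and a constant that also depends on $\epsilon$.*

**Proof skeleton of Theorem 4.9.** By the update rule, $-\langle a_t,s_t\rangle$ is a weighted inner product of $a_t$ and $\mathbf m_t$. Expanding it into squares produces the regret, the squared step length and the estimation error. For $\eta\le\eta_*$, the squared step lengths absorb the term $LWS$ of Lemma 4.7, and Lemma 4.8 bounds the error. Expectations are taken only after the denominator has been removed, so its correlation with $\mathbf m_t$ plays no role. Complete proofs are in Appendix A.2.

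## 5 Counterexamples

### 5.1 Setup

We use the regime recommended in Remark 4.10 of Fang et al.: $T=w^2$, $w\to\infty$ and $\alpha=\beta\ge1-1/w$. Then $M=W$ and $\gamma=\sqrt\alpha<1$. Every example starts at $z^1=0$ and satisfies Assumptions 4.3–4.6 with constants independent of $w$. The verifications are in Appendix A.3.

### 5.2 Bias

**Proposition 5.1.** *Let $d=1$ and $f^t(z)=\sin z$. Suppose that either (a) there is no noise and $\mu=\pi$, or (b) the noise at each queried point $z$ is $-\sin z$. Then $\mathfrak R(T)\ge T/3$ for all values of the remaining parameters with $w\le T$. In both cases (4) fails, and for suitable parameters $\mathcal E_1+\mathcal E_2+\mathcal E_3=O(T^{3/4})$.*

Case (b) shows that sublinear regret requires some hypothesis beyond Assumptions 4.3–4.6, such as centered noise.

### 5.3 Normalization

**Proposition 5.2.** *Fix $d\ge1$ and $\epsilon\ge1$. There are noiseless instances with $V^T=0$ and $\mu=1/w$ such that*

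$$
\mathbb E\,\mathfrak R(T)\ge\frac{T-w}4,\qquad
\mathcal E_1+\mathcal E_2+\mathcal E_3=\frac{8T}{d\sqrt\epsilon}+o(T).
$$

*Thus (3) fails when $d\sqrt\epsilon>32$.*

### 5.4 Delay

**Proposition 5.3.** *There are noiseless instances with $d=1$, $\mu=1/w$ and $\eta\le14\eta_*$ on which $g_t=h_t$ in every round, and yet*

$$
\mathfrak R(T)=\Big(\frac2{\pi^2}+o(1)\Big)T,\qquad
\mathcal E_1+\mathcal E_2+\mathcal E_3=O(T^{7/8}).
$$

Hence (3) fails even when the gradient estimates are exact.

## 6 Discussion

### 6.1 The Original Proof vs. the Present Proof

The examples correspond to three gaps in the argument of Fang et al. The numbers in this list refer to their paper.

- **Bias.** Step (33) discards cross terms between estimation errors whose means need not vanish. It then uses a bound on the bias as a bound on the second moment.
- **Normalization.** Lemma 4.8 applies a formula for Gaussian directions to the unit sphere, where $\mathbb E[uu^\top]=I/d$. Step (30) bounds $\mathbf v_t+\epsilon$ by $G_\infty^2$.
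- **Delay.** Step (25) treats the window loss as a function of $z^t$ alone, although in (32) each of its $w$ arguments moves by its own step.

The present proof needs no counterpart of their Lemma A.1, which compares $\mathbf m_t$ with $\mathbf v_t$. It also needs no smoothed objective and no recursion for the tracking error. For this reason $\beta$, $M$ and $\gamma$ are absent from (5).

### 6.2 Scope of the Corrected Bound

In each example the regret is linear while two of the three corrected terms are $o(T)$. The remaining term is $\mathcal B_2$, $\mathcal B_1$ and $\mathcal B_3$, respectively, so none can be removed.

We do not claim optimal dependence on every parameter. In particular, $\mathcal B_2$ contains a sampling variance proportional to $TdG^2/W$, which is absent from $\mathcal E_2$, and we have not shown it to be necessary. The analysis also shows no benefit from adaptive scaling, since it uses only the range of the denominator.

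## 7 Conclusion

The published regret theorem for AOZPT is false. Under the same assumptions, a corrected bound follows from two elementary lemmas and one scalar identity. It gives sublinear regret when the noise is centered, the variation is sublinear, and the step size and smoothing radius shrink with the window.

## A Convergence Analysis

### A.1 Notation

| Symbol | Meaning |
|---|---|
| $h_t$, $g_t$ | True gradient and two-point estimate |
| $a_t$, $\mathbf m_t$ | Their window averages, with weights $p_i$ |
| $s_t$, $S$ | The step $z^{t+1}-z^t$ and the sum of squared step lengths |
| $\mathbb E_t$ | Expectation given rounds $1,\dots,t-1$ |

### A.2 Proofs of the Lemmas and the Theorem

**Proof of Lemma 4.7.** Fix a delay $0\le i<T$ and a round $i<t\le T$. Every point of the segment $[z^t,z^{t+1}]$ is within distance $\sum_{k=0}^i\|s_{t-k}\|$ of $z^{t-i}$. The mean value theorem and Assumption 4.3 therefore give

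$$
-\langle h_{t-i},s_t\rangle\le f^{t-i}(z^t)-f^{t-i}(z^{t+1})+L\sum_{k=0}^i\|s_{t-k}\|\,\|s_t\| .
$$

Sum over $t=i+1,\dots,T$. The function values add up to

$$
f^1(z^{i+1})-f^{T-i}(z^{T+1})+\sum_{t=i+2}^T\big(f^{t-i}-f^{t-i-1}\big)(z^t)\le2H+V^T .
$$

For each $k$, Cauchy–Schwarz gives $\sum_t\|s_{t-k}\|\|s_t\|\le S$. Since $h_{t-i}=0$ for $t\le i$,

$$
-\sum_{t=1}^T\langle h_{t-i},s_t\rangle\le2H+V^T+(i+1)LS. \tag{7}
$$

This also holds for $i\ge T$, when the left side is zero. Average (7) with the weights $p_i$. Expanding $W^2$ shows that $\sum_{i<w}(i+1)\alpha^i\le W^2$, so $\sum_i(i+1)p_i\le W$. ∎

**Proof of Lemma 4.8.** By Assumption 4.3, $f^t(z^t\pm\mu u^t)$ differs from $f^t(z^t)\pm\mu\langle h_t,u^t\rangle$ by at most $L\mu^2/2$. Hence $g_t=(\langle h_t,u^t\rangle+r_t)u^t$, where

$$
|r_t|\le\frac{L\mu}2+\frac\Delta\mu,\qquad \big|\mathbb E_t[r_t\mid u^t]\big|\le\frac b{\sqrt d}.
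$$

By symmetry, $\mathbb E_t[u^t(u^t)^\top]=I/d$. Thus

$$
d\,g_t-h_t=\rho_t+\zeta_t,\qquad \rho_t=d\,\mathbb E_t[r_tu^t],\qquad \zeta_t=d\,(g_t-\mathbb E_tg_t).
$$

For every unit vector $x$, we have $\langle\rho_t,x\rangle\le b\sqrt d\;\mathbb E_t|\langle u^t,x\rangle|\le b$. So $\|\rho_t\|\le b$.

The $\zeta_t$ are martingale differences, hence orthogonal in $L^2$, and

$$
\mathbb E\|\zeta_t\|^2\le d^2\,\mathbb E\big(\langle h_t,u^t\rangle+r_t\big)^2\le\sigma^2 .
$$

Set $\rho_t=\zeta_t=0$ for $t\le0$. Then $d\,\mathbf m_t-a_t=\sum_ip_i\rho_{t-i}+\sum_ip_i\zeta_{t-i}$. The first sum has norm at most $b$. The second has mean square at most $\sigma^2\sum_ip_i^2\le\sigma^2/W$. The triangle inequality in $L^2$ finishes the proof. ∎

**Proof of Theorem 4.9.** If $\eta>\eta_*$, then $\mathfrak R(T)\le TG^2\le\mathcal B_3$. Suppose $\eta\le\eta_*$.

Fix a round and a coordinate, and let $a,m,s,D$ be the corresponding entries of $a_t,\mathbf m_t,s_t,\sqrt{\mathbf v_t+\epsilon}$. Then $s=-\eta m/D$ and $\sqrt\epsilon\le D\le\Gamma$, so

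$$
-\frac{2d}\eta\,as=\frac{a^2+d^2m^2-(d\,m-a)^2}{D}
\ge\frac{a^2}\Gamma+\frac{d^2\sqrt\epsilon}{\eta^2}\,s^2-\frac{(d\,m-a)^2}{\sqrt\epsilon}. \tag{8}
$$

Sum over coordinates and rounds, and apply Lemma 4.7:

$$
\frac{\mathfrak R(T)}\Gamma\le\frac{d\,(4H+2V^T)}\eta+\frac1{\sqrt\epsilon}\sum_{t=1}^T\|d\,\mathbf m_t-a_t\|^2+\frac d{\eta^2}\big(2L\eta W-d\sqrt\epsilon\big)S .
$$

The last term is nonpositive because $\eta\le\eta_*$. Take expectations and apply Lemma 4.8. ∎

**Proof of Corollary 4.11.** Each $f^t$ is $G$-Lipschitz, so (1) allows $G_\infty=G+\Delta/\mu$. At $\eta=\eta_*$, the theorem reads

$$
\mathbb E\,\mathfrak R(T)\le\frac\Gamma{\sqrt\epsilon}\Big[4LW(2H+V^T)+T\Big(b+\frac\sigma{\sqrt W}\Big)^2\Big].
$$

With $\bar\Delta=0$ and $\mu=W^{-1/4}$, both $b$ and $\sigma/\sqrt W$ are $O(W^{-1/4})$. The factor $\Gamma/\sqrt\epsilon$ equals $\sqrt2$ for the stated $\epsilon$, and is $O(W^{1/4})$ for fixed $\epsilon$. This proves (6) and its variant.

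If $\gamma\le1$, then

$$
M\ge\sum_{i<w}\alpha^{2i}=W\,\frac{1+\alpha^w}{1+\alpha}\ge\frac W2 .
$$

Hence $T/\sqrt W\le\sqrt2\,T\sqrt M/W$, which gives item 1.

If $\alpha\ge1-1/w$, then $\alpha^i\ge1-i/w$, so $w/2\le W\le w$. Items 2 and 3 follow by substitution. In item 3, rounding affects only the constant because $V^T\le2HT$. ∎

### A.3 Proofs for the Counterexamples

In the setting of Section 5.1, we have $w/2\le W=M\le w$ and $1-\gamma\ge(1-\alpha)/2$.

**Proof of Proposition 5.1.** In both cases the numerator of (1) vanishes at every point. So $z^t=0$ and $h_t=1$ for all $t\ge1$. The weights $p_i$ decrease and sum to one, which gives $a_t\ge\min(1,t/w)\ge t/T$. Therefore

$$
\mathfrak R(T)\ge\sum_{t=1}^T\frac{t^2}{T^2}\ge\frac T3 .
$$

The assumptions hold with $H=L=G=G_\infty=1$ and $V^T=0$, with $\Delta=0$ in case (a) and $\Delta=1$ in case (b). Take $\mu=\pi$, $\epsilon=1$ and $\alpha=\beta=1-1/w$. The rate in (4) is then $O(w^{3/2})=O(T^{3/4})$, so (4) fails for every $\eta$.

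With $\eta=w^{-3/2}$, we get $\mathcal E_1=4w^{3/2}$ and $\mathcal E_2+\mathcal E_3=O(w)$, so (3) fails too. For these parameters, $\mathcal B_1=O(w^{3/2})$, and $\mathcal B_3=0$ once $w\ge4$. ∎

**Proof of Proposition 5.2.** Let $f^t(z)=\sin z_1$, where $z_1$ is the first coordinate of $z$. We may take $H=L=G=G_\infty=1$. Choose $\alpha=\beta=1-1/w$ and $\eta=d\sqrt\epsilon/(2T)$.

Write $y_t$ for the first coordinate of $z^t$. The first coordinate of $g_t$ is $\cos(y_t)\sin(\mu u^t_1)u^t_1/\mu$. Its absolute value is at most $(u^t_1)^2$, which has mean $1/d$. Thus

$$
\mathbb E|y_{t+1}-y_t|\le\frac\eta{d\sqrt\epsilon}=\frac1{2T},
\qquad\text{so}\qquad
\mathbb E\cos y_t\ge1-\mathbb E|y_t|\ge\frac12\quad(t\le T).
$$

For $t\ge w$, the first coordinate of $\mathbb Ea_t$ is therefore at least $1/2$. Jensen's inequality gives $\mathbb E\,\mathfrak R(T)\ge(T-w)/4$.

Substitution gives $\mathcal E_1=8T/(d\sqrt\epsilon)$, $\mathcal E_2=O(1/w)$ and $\mathcal E_3=O(\sqrt w)$. Here $\mathcal B_2=O(w)$ and $\mathcal B_3=0$. ∎

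**Proof of Proposition 5.3.** The construction uses the sinusoidal solution of a linear delay recursion at its stability boundary. Put

$$
\theta=\frac\pi w,\qquad \tau=w^{-1/4},\qquad \alpha=\beta=1-\frac\tau w,\qquad \epsilon=\frac12,\qquad \eta=2w\sin^2\frac\theta2 .
$$

Then $2/w\le\eta\le\pi^2/(2w)$.

*The losses.* Let $\phi$ be the even function with $\phi(0)=0$ and $\phi'(x)=\max\{0,\min(x,4-x)\}$ for $x\ge0$. It equals $x^2/2$ on $[-2,2]$. Its translates satisfy the assumptions with $L=1$, $H=4$ and $G=G_\infty=2$. In particular,

$$
\eta/\eta_*=2\sqrt2\,\eta W\le\sqrt2\,\pi^2<14 .
$$

Let $x_t=\cos\theta t$, and let $\bar z^t$ be the deterministic sequence obtained from (2) by starting at $0$ and setting $g_t=x_t$ for $t\ge1$. Define, in advance,

$$
c_t=\bar z^t-x_t,\qquad f^t(z)=\phi(z-c_t).
$$

Central differences are exact for quadratics, and $|x_t\pm\mu|\le2$. By induction, AOZPT run on these losses has $z^t=\bar z^t$ and $g_t=h_t=x_t$, whatever the signs $u^t$. Hence $a_t=\mathbf m_t$.

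*The regret.* For $i<w$ we have $1-\tau\le\alpha^i\le1$, so $p_i=(1+O(\tau))/w$. For $t\ge w\ge2$, the identity $w\theta=\pi$ gives

$$
\sum_{i<w}x_{t-i}=\frac{\sin(\theta t+\theta/2)}{\sin(\theta/2)},\qquad \sum_{i<w}x_{t-i}^2=\frac w2 .
$$

Consequently, uniformly in $t\ge w$,

$$
\mathbf m_t=\frac{\sin(\theta t+\theta/2)}{w\sin(\theta/2)}+O(\tau),\qquad \mathbf v_t+\epsilon=1+O(\tau). \tag{9}
$$

The squared numerator averages to $1/2$ over any $w$ consecutive rounds, and $w\sin(\theta/2)\to\pi/2$. The first $w$ rounds contribute at most $w$. So $\mathfrak R(T)=(2/\pi^2+o(1))T$.

*The variation.* We have $x_{t+1}-x_t=-2\sin(\theta/2)\sin(\theta t+\theta/2)$. By (9) and the choice of $\eta$,

$$
c_{t+1}-c_t=s_t-(x_{t+1}-x_t)=O(\eta\tau)\qquad(t\ge w).
$$

For $t<w$, we have $|c_{t+1}-c_t|\le\sqrt2\,\eta+\theta=O(\eta)$. Since $\phi$ is $2$-Lipschitz,

$$
V^T/\eta=O(w+\tau T)=O(w^{7/4}).
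$$

It follows that $\mathcal E_1=O(w^{7/4})$ and $\mathcal E_2=O(1/w)$. Since $W(1-\gamma)\ge\tau/4$, we also have $\mathcal E_3=O(T\eta\sqrt w/\tau)=O(w^{7/4})$. Their sum is $O(T^{7/8})$.

Finally, $\mathcal B_1=O(w^{7/4})$ and $\mathcal B_2=O(w)$, so $\mathcal B_3$ cannot be omitted at this step size. ∎
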